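\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\df}{\mathrm{d}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}

\title{Perfect simulation with Albert and Chib's algorithm\\ for Bayesian probit regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Albert and Chib's (1993) algorithm produces approximate draws from the posterior of a probit model with $n$ observations and $p$ covariates. This article turns it into a source of exact, independent draws. Under a proper normal prior with precision $Q$, one draw takes $O\{(1+\Lambda)\log(2p(1+\Lambda))\}$ iterations on average, where $\Lambda=\lambda_{\max}(XQ^{-1}X^T)$. For every proper posterior arising from a flat or normal prior, one draw takes $O\{p/(1-\rho_*)\}$ iterations up to logarithmic factors, where $\rho_*$ is the geometric convergence rate of the chain. The second algorithm does not need to know $\rho_*$. It uses a minorization number that is never computed, but is defined as the success probability of a simulation experiment. Adding a rejection step gives an expected cost that is polynomial in $n$ and $p$ uniformly over all data sets, and this also holds for normal and uniform distributions on polyhedra. All results assume exact real arithmetic. They do not count a one-time set-up, which consists of matrix factorization and convex optimization.
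\end{abstract}

\noindent{\small\emph{Key words and phrases.} Bernoulli factory, Convergence complexity, Coupling from the past, Drift condition, Minorization condition, Truncated normal distribution.}

\section{Introduction}

A Markov chain Monte Carlo (MCMC) algorithm is stopped after finitely many steps, so its output is not distributed according to the posterior. The usual response is to bound the error, and convergence complexity analysis asks how such bounds depend on the sample size, $n$, and the number of covariates, $p$. A stronger response is to remove the error. Perfect simulation (Propp and Wilson, 1996) converts a Markov chain into an algorithm whose output has exactly the stationary distribution. Burn-in and serial correlation then disappear. For high dimensional posteriors on continuous spaces, however, perfect samplers with useful running time guarantees are rare. This article provides such samplers for Bayesian probit regression.

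Let $Y_i\mid\beta\sim\mathrm{Bernoulli}(\Phi(X_i^T\beta))$ independently for $i=1,\dots,n$, and let $X$ be the $n\times p$ matrix with rows $X_i^T$. The prior density is proportional to $\exp\{-(\beta-v)^TQ(\beta-v)/2\}$, where $Q$ is non-negative definite. The choice $Q=0$ gives the flat prior. We assume throughout that the posterior, $\Pi$, is proper, which makes $\Sigma=X^TX+Q$ non-singular. From the state $\beta$, the algorithm of Albert and Chib (1993), hereafter A\&C, moves as follows.

\medskip\hrule\smallskip
\begin{enumerate}
\item Independently for each $i$, draw $Z_i$ from $\mathrm N(X_i^T\beta,1)$, truncated to $(0,\infty)$ if $Y_i=1$ and to $(-\infty,0)$ if $Y_i=0$.
\item Draw the new state from $\mathrm N_p\big(\Sigma^{-1}(X^TZ+Qv),\Sigma^{-1}\big)$.
\end{enumerate}
\hrule\medskip

\noindent Write $K$ for the Markov transition function (Mtf). The \emph{geometric convergence rate}, $\rho_*$, is the infimum of those $\rho$ for which $\tv{K^m(\beta,\cdot)-\Pi}=O(\rho^m)$ for every $\beta$. We set $\gamma=1-\rho_*$.

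Approximate sampling with this chain has been studied closely. Roy and Hobert (2007) proved that $\rho_*<1$ under the flat prior. Qin and Hobert (2019) used centered drift functions and minorization conditions to show that, under regularity conditions, $\rho_*$ stays away from 1 when one of $n$ and $p$ grows and the other is fixed. Qin and Hobert (2022) treated some joint regimes by Wasserstein contraction. For positive definite $Q$, Lee and Zhang (2024) and Ascolani and Zanella (2025) bounded the mixing time by $1+\Lambda$ times logarithmic factors, where
\[
\Lambda=\lambda_{\max}(XQ^{-1}X^T).
\]
Ascolani and Zanella also showed that this order is attained, up to logarithms, on imbalanced data.

Much less is known about exact sampling. Botev (2017) and Durante (2019) draw from the probit posterior by rejection sampling of an $n$-variate truncated normal. Fern\'andez, Ferrari and Grynberg (2007) apply coupling from the past to truncated normals. None of these methods has a general polynomial bound on its running time. Drift and minorization conditions lead to perfect samplers (Hobert and Robert, 2004; Kendall, 2004; Flegal and Herbei, 2012), but the cost is governed by the reciprocal of the minorization number. In the large $n$ analysis of Qin and Hobert (2019), this number is exponentially small in $p$. On finite spaces, G\"obel et al.\ (2024), following Jerrum, Valiant and Vazirani (1986), convert a \emph{known} mixing bound into a perfect sampler by means of a rare exhaustive computation. Some prior knowledge is needed in general, because stationarity of an arbitrary chain on an infinite space cannot be detected by simulation (Asmussen, Glynn and Thorisson, 1992).

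We now summarize the results. We work with exact real arithmetic, in which uniform random numbers and the usual scalar functions, including $\Phi$ and $\Phi^{-1}$, have unit cost. An \emph{iteration} is one A\&C step, possibly for a modified probit posterior, or one evaluation of the log posterior or its gradient. It takes $O(np)$ operations once $\Sigma$ has been factorized. The factorization and the convex programs mentioned below are carried out once and are not counted. Constants in $O(\cdot)$, and constants called $C$, are universal.

\begin{enumerate}
\item[(i)] \emph{Proper normal priors} (Theorem~\ref{thm:one}). Given the posterior mode, an exact draw takes on average at most
\[
3(1+\Lambda)\log\{24\,d^{3/2}(1+\Lambda)\}+6
\]
iterations, where $d=\max\{1,\mathrm{rank}(X)\}$. This has the order, up to logarithms, of the bounds for approximate sampling quoted above.
\item[(ii)] \emph{Every proper posterior} (Theorem~\ref{thm:two} and Corollary~\ref{cor:two}). After $2p+1$ convex programs have been solved to constant accuracy, an exact draw takes
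\[
O\big\{p\,\gamma^{-1}\log^2(2p/\gamma)\big\}
\]
iterations on average. The algorithm does not need to know $\gamma$, and $n$ does not appear in the bound. The standard argument for approximate sampling from the mode, given $\gamma$, yields the same bound with one logarithm fewer.
\item[(iii)] \emph{A bound that is free of the data} (Theorem~\ref{thm:three}). After $n+2$ convex programs have been solved to constant accuracy, an exact draw takes $O\{n^3p^4\log^3(2np)\}$ iterations on average, however close $\rho_*$ is to 1. The same holds for normal distributions restricted to a polyhedron with $n$ facets, and for uniform distributions on such polytopes.
\end{enumerate}

The algorithm in (i) is simple enough to use as it stands. Those in (ii) and (iii) have large constants, and we do not claim that their powers of $n$ and $p$ are optimal.

The main new idea is in (ii). To use a minorization condition for perfect simulation, one does not have to know the minorization number. It is enough to be able to flip a coin with that success probability. Our coin is a convergence test. If the test has more than an exponentially small chance of being passed, then the chain admits a centered drift function with universal constants, and so it regenerates quickly from every starting point. If the test has only an exponentially small chance, then a crude, exponentially small minorization number already exceeds that chance. The minorization condition holds in both cases, so the output is exact even when the test is misleading.

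The article is organized as follows. Section~\ref{sec:general} treats perfect simulation with an unknown minorization number. Section~\ref{sec:chain} collects the properties of the A\&C chain that we need. Section~\ref{sec:one} proves (i), and Section~\ref{sec:two} proves (ii) and (iii). The more technical proofs are in the Appendix.

\section{Perfect Simulation with an Unknown Minorization Number}
\label{sec:general}

Suppose that an Mtf $H$ with invariant distribution $\Pi$ satisfies $H(x,\cdot)\ge\varepsilon\nu(\cdot)$ for all $x$. Then $\Pi$ is a geometric mixture of the laws obtained by running the residual chain from $\nu$ (Murdoch and Green, 1998; Hobert and Robert, 2004). Lee, Doucet and {\L}atuszy\'nski (2014) showed how to run the residual chain with a Bernoulli factory when $\varepsilon$ is known. The next result adapts their construction to an unknown $\varepsilon$ and to a sequence of kernels. An \emph{$\varepsilon$-coin} is a procedure that returns independent $\mathrm{Bernoulli}(\varepsilon)$ variables.

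\begin{proposition}\label{prop:general}
For $k=0,1,\dots$, let $H_k$ be an Mtf with invariant distribution $\Pi$. Suppose that each of the following can be done at expected cost at most $C_k$, for every $x$:
\begin{enumerate}
\item[(a)] simulate a transition from $H_k(x,\cdot)$ and observe whether a certain event, called regeneration, has occurred, where this event has probability $s_k(x)>0$ and, given the event, the new state has law $\nu_k$;
\item[(b)] draw from $\nu_k$;
\item[(c)] flip an $\varepsilon_k$-coin.
\end{enumerate}
Assume that $\varepsilon_k\le s_k(x)/2$ for all $x$ and $k$, and that $w_k:=\prod_{i<k}(1-\varepsilon_i)\to0$. Then an exact draw from $\Pi$ can be made at expected cost $O(\sum_kw_kC_k)$, without knowing $\varepsilon_k$ or $s_k$.
\end{proposition}

\begin{proof}
Define the residual Mtf $H_k^\circ=(H_k-\varepsilon_k\nu_k)/(1-\varepsilon_k)$. Flip the coins for $k=0,1,\dots$ until one succeeds, say at index $k_*$. Draw from $\nu_{k_*}$, and then apply $H^\circ_{k_*-1},\dots,H^\circ_0$ in this order. Repeated use of $\Pi=\varepsilon_k\nu_k+(1-\varepsilon_k)\Pi H_k^\circ$ gives
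\[
\Pi=\sum_{k\le j}\varepsilon_kw_k\,\nu_kH_{k-1}^\circ\cdots H_0^\circ+w_{j+1}\,\Pi H_j^\circ\cdots H_0^\circ .
\]
Letting $j\to\infty$ shows that the output has law $\Pi$.

It remains to simulate $H^\circ_k(x,\cdot)$ at expected cost $O(C_k)$. Write $\varepsilon=\varepsilon_k$ and $s=s_k(x)$. Simulate a transition from $H_k(x,\cdot)$. If it regenerates, discard it with probability $\varepsilon/s$ and start again. The retained transition has law $H_k^\circ(x,\cdot)$, and the expected number of trials is $1/(1-\varepsilon)\le2$.

To flip an $(\varepsilon/s)$-coin, note first that (a) provides an $s$-coin. Repeatedly choose the $\varepsilon$-coin or the $s$-coin at random and flip it, until a flip succeeds. This is the two-coin method of Gon\c{c}alves, {\L}atuszy\'nski and Roberts (2017). It takes at most $2/s$ flips on average, and the successful coin is the $\varepsilon$-coin with probability $t=\varepsilon/(\varepsilon+s)\le1/3$. By Lemma~\ref{lem:huber}, $O(1)$ flips of this $t$-coin give, on average, one flip of a $2t$-coin. Now
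\[
\frac{\varepsilon}{s}=\frac t{1-t}=\sum_{j\ge1}2^{-j}(2t)^j .
\]
So draw $j$ with probability $2^{-j}$, and report success if $j$ flips of the $2t$-coin all succeed. By Wald's identity, the expected cost is $O(C_k/s)$. Each trial incurs this cost only with probability $s$.
\end{proof}

\section{Albert and Chib's Markov Chain as a Random Map}
\label{sec:chain}

\subsection{Basics}

Replace $X_i$ by $-X_i$ whenever $Y_i=0$. It will be convenient to allow known offsets, so that the $i$th likelihood factor is $\Phi(o_i+X_i^T\beta)$. Put $x=\Sigma^{1/2}\beta$, $A=X\Sigma^{-1/2}$ and $b=\Sigma^{-1/2}Qv$, and note that $A^TA\le I$. From now on, $\Pi$ and $K$ refer to the variable $x$. The posterior density is proportional to $e^{-U}$, where
\begin{equation}\label{eq:U}
U(x)=\tfrac12x^T(I-A^TA)x-b^Tx-\sum_{i=1}^n\log\Phi(o_i+A_i^Tx).
\end{equation}
Let $G\in\R^n$ and $\xi\in\R^p$ be independent standard normal vectors. If the truncated normals are drawn by inversion, then one step of the chain is the random map
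\begin{equation}\label{eq:F}
F(x)=A^T(Z-o)+b+\xi,\qquad Z_i=\zeta(o_i+A_i^Tx,\,G_i),
\end{equation}
where $\zeta(\theta,u)=\theta-\Phi^{-1}\{\Phi(\theta)\Phi(-u)\}$. For independent copies $F_1,F_2,\dots$, write $F_{1:m}=F_m\circ\dots\circ F_1$.

\begin{lemma}\label{lem:basic}
Both partial derivatives of $\zeta$ lie in $(0,1)$. The Jacobian matrix $J$ of $F$ is symmetric and satisfies $0\le J\le A^TA$. Moreover,
\[
\E F(x)=x-\nabla U(x),\qquad \E J=\var(A^TZ\mid x)=I-\nabla^2U(x).
\]
In particular, $F$ is 1-Lipschitz and $I-A^TA\le\nabla^2U\le I$.
\end{lemma}

\begin{proof}
Let $t=\Phi^{-1}\{\Phi(\theta)\Phi(-u)\}$, so that $t<\theta$ and $t<-u$. The function $h=\phi/\Phi$ is positive and strictly decreasing. Differentiating $\log\Phi(t)=\log\Phi(\theta)+\log\Phi(-u)$ gives
\[
\partial_\theta\zeta=1-h(\theta)/h(t),\qquad \partial_u\zeta=h(-u)/h(t),
\]
and both lie in $(0,1)$. We have $J=A^T\mathrm{diag}(\partial_\theta\zeta)A$. Finally, $\E\zeta(\theta,G_i)=\theta+h(\theta)$. The derivative of this mean is the variance, since the truncated normals form a natural exponential family.
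\end{proof}

The next lemma compares $m$ steps of the chain with a Gaussian of variance $2m$. It is a discrete time counterpart of inequalities of Bakry and Ledoux (1996) for diffusions. Pedrotti and Salez (2025) give a related Poincar\'e inequality for the proximal sampler. We use the convention $\tv{\mu-\nu}=\sup_E|\mu(E)-\nu(E)|$.

\begin{lemma}\label{lem:gauss}
Let $m\ge1$.
\begin{enumerate}
\item[(a)] For every Borel set $E$, we have $K^m(x,E)\ge\Phi\{\Phi^{-1}K^m(y,E)-\norm{x-y}/\sqrt{2m}\}$. Hence $\tv{K^m(x,\cdot)-K^m(y,\cdot)}\le\norm{x-y}/\sqrt{4\pi m}$.
\item[(b)] If $E$ is closed and $E^r$ is its closed $r$-neighborhood, then $K^m(x,E^r)\ge\Phi\{\Phi^{-1}K^m(x,E)+r/\sqrt{2m}\}$.
\end{enumerate}
\end{lemma}

We also need some consequences of the value of $\gamma$. Let $C_P$ be the smallest constant such that $\var_\Pi f\le C_P\int\norm{\nabla f}^2\,\df\Pi$ for all smooth $f$.

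\begin{lemma}\label{lem:gap}
The operator $K$ has norm $1-\gamma$ on the mean-zero functions in $L^2(\Pi)$, and the following hold.
\begin{enumerate}
\item[(a)] $C_P\le1/\gamma\le1+C_P$. In particular, $\gamma>0$.
\item[(b)] Suppose that $y$ and $y'$ each have law $\Pi$, and that the pair is independent of $F_{1:m}$. Then
\[
\E\norm{F_{1:m}(y)-F_{1:m}(y')}^2\le4p\gamma^{-1}e^{-\gamma m/6}.
\]
\item[(c)] For $a\ge0$, the set $\{U\le\min U+a\}$ has diameter at most $8(p+a)/\sqrt\gamma$.
\end{enumerate}
\end{lemma}

For Gaussian targets, Ceriani, Pandolfi and Zanella (2024) relate coupled Gibbs samplers to the spectral gap in the spirit of (b). Lemmas~\ref{lem:gauss} and~\ref{lem:gap} are proven in Subsections~\ref{app:gauss} and~\ref{app:gap}.

\subsection{A centered drift function}

Qin and Hobert (2019) recommend centering a drift function on a region where the chain tends to stay. For the A\&C chain, the distance to \emph{any} such region is a drift function with universal constants. A similar passage from weak to strong concentration under convexity is due to Milman (2009).

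\begin{proposition}\label{prop:trap}
Let $\T$ be a non-empty closed set such that $K^M(x,\T)\ge\Phi(1)$ for all $x\in\T$. Put $W(x)=\mathrm{dist}(x,\T)/\sqrt{2M}$. Then, for all $t\ge0$, $j\ge1$ and $x\in\R^p$,
\[
\Pi(W>t)\le e^{-2t},\qquad K^{jM}(x,\T)\ge\frac12-\Phi\Big(\frac{W(x)-j}{\sqrt j}\Big).
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:gauss}(a) with $y$ a nearest point of $\T$, and then apply part (b). This gives
\[
K^M(x,\{W\le t\})\ge\Phi\{1-W(x)+t\},\qquad t\ge0.
\]
So, after $M$ steps, $W$ is stochastically smaller than $(W(x)+\Delta)_+$, where $\Delta\sim\mathrm N(-1,1)$. This recursion is monotone. Hence, after $jM$ steps, $W$ is stochastically smaller than
\[
\max\{W(x)+S_j,\;S_0,\dots,S_{j-1}\},
\]
where $S$ is a random walk with $S_0=0$ and $\mathrm N(-1,1)$ increments.

Since $e^{2S_i}$ is a martingale, $\Prob(\sup_iS_i>t)\le e^{-2t}$. Starting the chain from $\Pi$ and letting $j\to\infty$ proves the first inequality. The second follows from
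\[
\Prob\big(\sup_iS_i>0\big)\le\sum_{i\ge1}\Phi(-\sqrt i)\le\int_0^\infty\Phi(-\sqrt u)\,\df u=\tfrac12 . \qedhere
\]
\end{proof}

\section{Results for the Albert and Chib Chain Part I: Proper Normal Priors}
\label{sec:one}

If $Q$ is positive definite, then $\lambda_{\max}(A^TA)=\Lambda/(1+\Lambda)$, so the next theorem applies with $\kappa=1/(1+\Lambda)$.

\begin{theorem}\label{thm:one}
Suppose that $A^TA\le(1-\kappa)I$ for a known $\kappa\in(0,1]$. Let $\hat x$ be any point, and put $g=\norm{\nabla U(\hat x)}$, $d=\max\{1,\mathrm{rank}(X)\}$ and
\[
m=\big\lceil\kappa^{-1}\log\{24\,d\,(g+\sqrt d)/\kappa\}\big\rceil .
\]
Then an exact draw from $\Pi$ can be made in at most $3m+3$ iterations on average.
\end{theorem}

The construction has three stages. The first is Murdoch's (2000) device for unbounded spaces, and the last is Wilson's (2000) layered multishift coupler. Wilson combined them for a monotone Gaussian model. The A\&C chain is not monotone, and we track a ball instead of an order interval.

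\begin{proof}
By \eqref{eq:U}, the component of $x$ in the null space of $A$ is normal with identity covariance, and it is independent of the remaining component. It can be drawn directly, so we may assume that $p=d$. Define a random map $\Psi$ as the composition of the following stages. Each stage preserves $\Pi$.

\emph{Stage 1.} Draw $y\sim\mathrm N_p(\hat x,2\kappa^{-1}I)$ and a uniform $u$. Let
\[
w(x)=\exp\{-U(x)+\kappa\norm{x-\hat x}^2/4\}.
\]
Send $x$ to $y$ if $u\le w(y)/w(x)$, and otherwise leave it in place. This is an independence Metropolis step.

\emph{Stage 2.} Apply $F_{1:m-1}$.

\emph{Stage 3.} Compute $S(x)=A^T(Z-o)+b$ as in \eqref{eq:F}, with a fresh $G$. For each coordinate $j$, independently draw $\ell_j\sim2\chi_3$ and a uniform $u_j$. Round $S_j(x)$ to the nearest point of the lattice $\ell_j(\mathbb Z+u_j)$. Given $\ell_j$, the rounding error is uniform on $(-\ell_j/2,\ell_j/2)$, so unconditionally it is standard normal. Thus this stage is one A\&C step.

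We claim that $\Psi$ is often constant, and that this can be detected. After Stage 1, every state $x$ satisfies $w(x)\ge w(y)$. Write $t=\norm{x-\hat x}$ and $r=\norm{y-\hat x}$. Since $\kappa I\le\nabla^2U\le I$, we obtain
\[
\kappa t^2/4-gt\le gr+r^2/2\le g^2/2+r^2 .
\]
With probability at least $3/4$, we have $r^2\le8p/\kappa$, and then $t\le6(g+\sqrt p)/\kappa$.

By Lemma~\ref{lem:basic}, each $F_i$ and the map $S$ are $(1-\kappa)$-Lipschitz. Therefore, on this event, all the vectors that get rounded in Stage 3 are within distance $1/(4p)$ of $S(F_{1:m-1}(\hat x))$. In coordinate $j$ they lie in a known interval of length $1/(2p)$. The two ends of this interval round to different points with probability at most $\E\{1/(2p\ell_j)\}\le1/(4p)$.

Call $\Psi$ \emph{successful} if $r^2\le8p/\kappa$ and, in every coordinate, the two ends round to the same point. A successful map is constant. Success has probability at least $9/16$, and checking it takes $m$ iterations.

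Now use coupling from the past. Draw independent maps $\Psi_1,\Psi_2,\dots$ until a successful one, $\Psi_N$, appears. Apply $\Psi_1\circ\dots\circ\Psi_{N-1}$ to the value of $\Psi_N$, and return the result. If $x\sim\Pi$ is independent of the maps, then $\Psi_1\circ\dots\circ\Psi_j(x)$ has law $\Pi$ and equals the output on $\{N\le j\}$. So the output has law $\Pi$. Since $\E N\le16/9$, the expected work is at most $(2\E N-1)m\le3m$ steps of the chain, two evaluations of $U$ and one gradient.
\end{proof}

Taking $\hat x$ to be the mode gives result (i) of the Introduction. Condition (B2) of Qin and Hobert (2019) says that $\Lambda$ is bounded. Under that condition, the expected number of iterations is bounded as $p\to\infty$ with $n$ fixed, and it grows at most logarithmically in $\min(n,p)$ in general.

\section{Results for the Albert and Chib Chain Part II: Arbitrary Proper Posteriors}
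\label{sec:two}

Theorem~\ref{thm:one} says nothing about the flat prior. It is also weak when $\Lambda$ is large but the data make the chain fast, as is typical for large $n$. We now replace $\Lambda$ by the true convergence rate. The only input is a point $\hat x$ and a number $R\ge1$ such that
\begin{equation}\label{eq:R}
U(x)\ge U(\hat x)-1+\norm{x-\hat x}/R\qquad\text{for all }x.
\end{equation}
This is a quantitative form of posterior propriety. A very crude $R$ will do, because only its logarithm affects the cost.

\begin{theorem}\label{thm:two}
Given $\hat x$ and $R$ satisfying \eqref{eq:R}, and without knowledge of $\gamma$, an exact draw from $\Pi$ can be made in
\[
O\Big\{\frac p\gamma\,\log(2p)\,\log\Big(\frac{2pR}{\gamma}\Big)\Big\}
\]
iterations on average.
\end{theorem}

The next three subsections contain the proof. Translating $x$ changes only $o$ and $b$, and adding a constant to $U$ is harmless. So assume that $\hat x=0$ and $U(0)=0$. Put
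\[
D=\lceil10p\log(4pR)\rceil\ge14 .
\]
Let $\omega_p$ be the volume of the unit ball. From $\nabla^2U\le I$ and \eqref{eq:R},
\begin{equation}\label{eq:facts}
\norm{\nabla U(x)}^2\le2\{U(x)+1\},\qquad \int e^{-U}\le e\,\omega_p\,p!\,R^p\le\omega_p\,e^{1+D/10}.
\end{equation}

\subsection{A chain that regenerates}
\label{ssec:H}

Let $K_0$ be the Mtf that stays put with probability $1/2$ and otherwise makes an independence Metropolis step. The proposal has a uniformly distributed direction and a length with density $(1+r)^{-2}$ on $(0,\infty)$.

\begin{lemma}\label{lem:K0}
For every $x$,
\[
K_0(x,\{U\le D\})\ge1/12,\qquad K_0(x,\{y:\norm y\le2\})\ge e^{-4-D/5}/12 .
\]
\end{lemma}

\begin{proof}
Up to a constant factor, the importance weight is $w(x)=e^{-U(x)}r^{p-1}(1+r)^2$, where $r=\norm x$. Maximizing over $r$ shows that $(1+r)^{p+1}e^{-r/(2R)}\le e^{-3/2}(4pR)^{2p}$. Together with \eqref{eq:R}, this gives
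\[
w(x)\le\exp\{D/5-1-U(x)/2\}.
\]
So $w\le e^{D/5}$ everywhere, and $w\le e^{-5}$ on $\{U>D\}$.

A proposal $y$ satisfies $1\le\norm y\le2$ with probability $1/6$. For such $y$, \eqref{eq:facts} gives $U(y)\le2\sqrt2+2<5$, and hence $w(y)\ge4e^{-5}\ge e^{-4}$. This proves the second inequality. If $U(x)>D$, such a proposal is always accepted, which proves the first. If $U(x)\le D$, the first inequality follows from the chance of staying put.
\end{proof}

Fix an integer $m\ge1$, put $M=2m$, and fix a \emph{center} $c$ with
\begin{equation}\label{eq:c}
\norm c^2\le40pDM .
\end{equation}
Define $V(x)=\norm{x-c}^2/(2pM)$, and let $\Pi_c$ have density proportional to $e^{-U-V}$. This is a probit posterior under a proper normal prior. Indeed, in the variable $\{1+1/(pM)\}^{1/2}x$, it has the form \eqref{eq:U} with $A$ replaced by $\{1+1/(pM)\}^{-1/2}A$. Theorem~\ref{thm:one} applies with $\kappa=1/(1+pM)$, $\hat x=0$ and $g\le\sqrt2+\norm c/(pM)$. So an exact draw from $\Pi_c$ takes $O\{pM\log(2pRM)\}$ iterations on average.

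Let $H$ be the Mtf of the following three steps, each of which preserves $\Pi$.

\medskip\hrule\smallskip
\begin{enumerate}
\item Make a transition from $K_0$.
\item With probability $1/2$, run the A\&C chain for $(2D+1)M$ steps. Otherwise do nothing. Call the resulting state $x'$.
\item Draw $y\sim\Pi_c$ and a uniform $u$. Move to $y$ if $u\le e^{V(y)-V(x')}$, and otherwise stay at $x'$.
\end{enumerate}
\hrule\medskip

Step 3 is an independence Metropolis step. As in Mykland, Tierney and Yu (1995), call the event $\{u\le e^{-V(x')}\}$ a regeneration. This event does not involve $y$, and it implies that $y$ is accepted. So, given a regeneration, the new state has law $\Pi_c$. Let $s(x)$ be the probability of regeneration when $H$ is started at $x$.

\subsection{A coin for the minorization number}

A \emph{round} started at $y$ is the following experiment. Run the A\&C chain for $M$ steps from $y$, ending at $y'$. Then draw fresh maps $F_1,\dots,F_m$ and apply them to both $y$ and $y'$. The round is \emph{passed} if
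\[
V(y')\le\tfrac12\qquad\text{and}\qquad\norm{F_{1:m}(y)-F_{1:m}(y')}\le\sqrt m/250 .
\]
The comparison of a chain with a lagged copy of itself is borrowed from Biswas, Jacob and Vanetti (2019).

The \emph{test} consists of $10^5D$ rounds. The first starts at $c$, and each later round starts at the point $y'$ of the round before it. The test is passed if at most $200D$ rounds fail. Define
\[
\varepsilon(m,c)=\frac1{200}\,\Prob(\text{the test is passed}).
\]
An $\varepsilon(m,c)$-coin can be flipped in $O(DM)$ iterations. The next result is the key to Theorem~\ref{thm:two}. It holds whether or not $m$ is large enough for the chain to mix.

\begin{proposition}\label{prop:valid}
For every $m\ge1$, every $c$ satisfying \eqref{eq:c} and every $x$, we have $0<s(x)$ and $\varepsilon(m,c)\le s(x)/2$.
\end{proposition}

\begin{proof}
We begin with a crude bound. If $\norm{x'}\le2$, then $V(x')\le(\norm c^2+4)/(pM)\le40D+2$. Consider the event that Step 1 ends in this ball and Step 2 does nothing. Lemma~\ref{lem:K0} gives
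\begin{equation}\label{eq:crude}
s(x)\ge\tfrac1{24}\,e^{-4-D/5}\,e^{-40D-2}\ge e^{-50D}.
\end{equation}
Put $\eta=1/250$. There are two cases.

\emph{Case 1: from every starting point, a round fails with probability greater than $\eta$.} The number of failures in the test is then stochastically larger than a binomial variable with mean $400D$. By the Chernoff bound, the test is passed with probability at most $e^{-50D}$. The result follows from \eqref{eq:crude}.

\emph{Case 2: there is a point $y$ from which a round fails with probability at most $\eta$.} Since $\varepsilon(m,c)\le1/200$, it suffices to show that $s(x)\ge1/100$ for all $x$. Define
\[
\psi(x)=\tv{K^M(x,\cdot)-K^M(y,\cdot)},\qquad \T=\{x:\psi(x)\le0.07\}.
\]
The set $\T$ contains $y$, and it is closed because $\psi$ is continuous by Lemma~\ref{lem:gauss}(a). Use common maps for the first $m$ steps and Lemma~\ref{lem:gauss}(a) for the other $m$. This gives
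\[
\psi(x)\le\E\min\big\{1,\;\norm{F_{1:m}(x)-F_{1:m}(y)}/\sqrt{4\pi m}\big\}.
\]
Consequently $\int\psi(x)\,K^M(y,\df x)\le\eta+\eta/\sqrt{4\pi}$, and Markov's inequality yields $K^M(y,\T)\ge0.92$. Also, $K^M(y,\{V\le1/2\})\ge1-\eta$. By the definition of $\T$, every $x\in\T$ therefore satisfies
\begin{equation}\label{eq:onT}
K^M(x,\T)\ge0.85>\Phi(1),\qquad K^M(x,\{V\le1/2\})\ge0.92 .
\end{equation}
So Proposition~\ref{prop:trap} applies to $\T$. Let $W$ be its drift function.

We claim that $U(x)\le D$ implies $W(x)\le D$. On the unit ball around such an $x$, \eqref{eq:facts} gives
\[
U\le D+\sqrt{2D+2}+\tfrac12\le1.5D .
\]
By \eqref{eq:facts} again, this ball has $\Pi$-probability at least $e^{-1.6D-1}$. If $W(x)>D$, then $W>D-1/2$ on the ball, because $\sqrt{2M}\ge2$. Proposition~\ref{prop:trap} would then bound its probability by $e^{-2D+1}$. This is impossible for $D\ge14$, which proves the claim.

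Now take $j=2D$ in Proposition~\ref{prop:trap}. Whenever $U(x)\le D$,
\[
K^{2DM}(x,\T)\ge\tfrac12-\Phi\big(-\sqrt{D/2}\big)\ge0.49 .
\]
By \eqref{eq:onT}, it follows that $K^{(2D+1)M}(x,\{V\le1/2\})\ge2/5$. Combining this with Lemma~\ref{lem:K0}, we find that for every $x\in\R^p$,
\[
s(x)\ge\tfrac1{12}\cdot\tfrac12\cdot\tfrac25\cdot e^{-1/2}>\tfrac1{100}. \qedhere
\]
\end{proof}

\subsection{The cost of an exact draw}

The center is chosen by a pilot run. Run the A\&C chain for $DM$ steps from $0$, ending at $\tilde c$. Set $c=\tilde c$ if $\tilde c$ satisfies \eqref{eq:c}, and set $c=0$ otherwise.

\begin{proposition}\label{prop:efficient}
There is a universal constant $C$ such that, for this random center, $\E\,\varepsilon(m,c)\ge1/400$ whenever $m\ge m_*:=C\gamma^{-1}\log(2p)$.
\end{proposition}

\begin{proof}
Convexity gives $x^T\nabla U(x)\ge U(x)$. With \eqref{eq:facts}, this shows that $\norm{x-\nabla U(x)}^2\le\norm x^2+2$. By Lemma~\ref{lem:basic},
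\[
\E\norm{F(x)}^2\le\norm x^2+2+2p\le\norm x^2+4p .
\]
So $\E\norm{\tilde c}^2\le4pDM$, and $\Prob(c\ne\tilde c)\le1/10$.

The transition density $k$ of the chain is at most $(2\pi)^{-p/2}$, which is at most $1/\omega_p$. By reversibility and \eqref{eq:facts},
\[
\int\Big(\frac{\df K(0,\cdot)}{\df\Pi}\Big)^2\df\Pi=\Big(\int e^{-U}\Big)\int k(0,x)\,k(x,0)\,\df x\le e^{D/5}.
\]
Hence, by Lemma~\ref{lem:gap},
\begin{equation}\label{eq:cold}
\tv{K^j(0,\cdot)-\Pi}\le e^{D/10}(1-\gamma)^{j-1}.
\end{equation}
For $j=DM$ and $C$ large, this is at most $1/10$. So, at a total cost of $1/5$ in probability, we may analyze the test with a center drawn from $\Pi$.

In that case $c$ and all the points $y$ and $y'$ have law $\Pi$. Lemma~\ref{lem:gap}(a) gives $\E\norm{y'-c}^2\le4p/\gamma$. By Lemma~\ref{lem:gap}(b) and Markov's inequality, each round fails with probability at most
\[
\frac2{\gamma m}+\frac{4\cdot250^2\,p\,e^{-\gamma m/6}}{\gamma m}.
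\]
For $C$ large, this is at most $1/2000$. The expected number of failures is then at most $50D$, so the test fails with probability at most $1/4$. Altogether, the actual test is passed with probability at least $1-1/5-1/4>1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
For $k=0,1,\dots$, let $m_k=2^{\lfloor k/1000\rfloor}$. Let $c_k$ be independent centers from the corresponding pilot runs, each generated only when it is needed. Let $H_k$ be the Mtf of Subsection~\ref{ssec:H} for $(m_k,c_k)$, and put $\nu_k=\Pi_{c_k}$ and $\varepsilon_k=\varepsilon(m_k,c_k)$.

Condition on the centers. By Proposition~\ref{prop:valid}, $\varepsilon_k\le s_k(x)/2$ for all $x$. The three operations in Proposition~\ref{prop:general}, and the pilot run, each take
\[
C_k=O\{pm_k\log(2pRm_k)\}
\]
iterations on average. This bound is uniform in the state and the center.

By independence, $\E w_k=\prod_{i<k}(1-\E\varepsilon_i)$. Once $m_k\ge m_*$, Proposition~\ref{prop:efficient} shows that each group of $1000$ indices multiplies $\E w_k$ by at most $e^{-2.5}<1/4$, while $m_k$ only doubles. Thus $w_k\to0$ almost surely, and Proposition~\ref{prop:general} gives an exact draw. Its expected cost is of order
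\[
\sum_kC_k\,\E w_k=O\{pm_*\log(2pRm_*)\}. \qedhere
\]
\end{proof}

\begin{corollary}\label{cor:two}
After $2p+1$ convex programs have been solved to constant accuracy, an exact draw from $\Pi$ takes $O\{p\gamma^{-1}\log^2(2p/\gamma)\}$ iterations on average.
\end{corollary}

\begin{proof}
Find $\hat x$ with $U(\hat x)\le\min U+1/2$. For each coordinate $j$ and each sign, find an upper bound, accurate to a factor of 2, on the maximum of $\pm(x-\hat x)_j$ over $\{U\le U(\hat x)+1\}$. These give a number $r$ such that the set lies within distance $r$ of $\hat x$. By Lemma~\ref{lem:gap}(c), $r=O(p^{3/2}/\sqrt\gamma)$.

If $\norm{x-\hat x}\le r$, then $U(x)\ge U(\hat x)-1/2$. Otherwise convexity gives $U(x)\ge U(\hat x)+\norm{x-\hat x}/r$. So \eqref{eq:R} holds with $R=\max(1,2r)$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:cold} is the standard bound for approximate sampling from the mode, and it asks for $O(D/\gamma)$ iterations. With $R$ as in Corollary~\ref{cor:two}, this is $O\{p\gamma^{-1}\log(2p/\gamma)\}$. Our bound for exact sampling has one more logarithmic factor. Moreover, any theorem about $\rho_*$ now bounds the cost of exact sampling, even if its constants cannot be computed. For example, under assumptions (A1)--(A3) of Qin and Hobert (2019), with $p$ fixed, the expected number of iterations per exact draw is almost surely bounded as $n\to\infty$.
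\end{remark}

\subsection{A bound that is free of the data}

When the data are nearly separable, $\gamma$ can be arbitrarily small. The cause is that some likelihood factors change from 0 to 1 over a distance that is tiny compared with the spread of the posterior. We soften these factors, sample the resulting probit posterior exactly, and correct by rejection. The argument also covers hard constraints.

\begin{theorem}\label{thm:three}
Let $Q$ be non-negative definite, let $t_i(\beta)=o_i+X_i^T\beta$ with $X_i\neq0$, and let each $\psi_i$ be either $\Phi$ or $1_{[0,\infty)}$. Suppose that
\[
f(\beta)=\exp\{-\tfrac12(\beta-v)^TQ(\beta-v)\}\prod_{i=1}^n\psi_i(t_i(\beta))
\]
has a positive and finite integral over $\R^p$. After $n+2$ convex programs have been solved to constant accuracy, an exact draw from the density proportional to $f$ takes $O\{n^3p^4\log^3(2np)\}$ iterations on average.
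\end{theorem}

The proof is in Subsection~\ref{app:three}. Taking every $\psi_i$ to be an indicator gives the normal distribution restricted to a polyhedron when $Q$ is positive definite, and the uniform distribution on a polytope when $Q=0$.

\bigskip
\noindent{\LARGE\bf Appendix}
\appendix

\section{Useful Results}

\begin{lemma}[Huber, 2016]\label{lem:huber}
Given $a>1$ and $\delta\in(0,1)$, there is an algorithm that, for every $t$ with $at\le1-\delta$, flips an $at$-coin using $O(a/\delta)$ flips of a $t$-coin on average.
\end{lemma}

\begin{lemma}[Gaussian isoperimetry; Borell, 1975]\label{lem:iso}
If $G$ is a standard normal vector and $E$ is closed, then $\Prob(G\in E^r)\ge\Phi\{\Phi^{-1}\Prob(G\in E)+r\}$ for $r\ge0$. Consequently, a real 1-Lipschitz function of $G$ has the law of $\chi(N)$, where $N\sim\mathrm N(0,1)$ and $\chi$ is non-decreasing and 1-Lipschitz.
\end{lemma}

\begin{lemma}[Bobkov, 1999; Borell, 1974]\label{lem:bobkov}
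The Poincar\'e constant of a log-concave random vector $x$ is at most $C\,\E\norm{x-\E x}^2$. If a set of diameter $\Delta$ contains $x$ with probability at least $1/2$, then $\E\norm{x-\E x}^2\le C\Delta^2$.
\end{lemma}

\section{Proofs}

\subsection{Lemma~\ref{lem:gauss}}
\label{app:gauss}

By Lemma~\ref{lem:basic}, $F_{1:m}(x)$ is 1-Lipschitz in each of the $2m$ vectors $G_1,\xi_1,\dots,G_m,\xi_m$. It is therefore $\sqrt{2m}$-Lipschitz in all of them jointly. Part (b) follows from Lemma~\ref{lem:iso}.

For (a), we first note that if $S$ is a real 1-Lipschitz function of a standard normal vector, then every event $B$ satisfies
\begin{equation}\label{eq:cov}
\cov(1_B,S)\le\phi\{\Phi^{-1}\Prob(B)\}.
\end{equation}
Indeed, take $\chi$ from Lemma~\ref{lem:iso}, and choose $t$ with $\Prob(N>t)=\Prob(B)$. Then
\[
\cov(1_B,S)\le\cov(1_{\{N>t\}},\chi(N))\le\cov(1_{\{N>t\}},N)=\phi(t),
\]
where the second inequality holds because $N-\chi(N)$ is non-decreasing in $N$.

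Each half of an A\&C step has the following form. From an input $u$, it produces an output $O_u$ that is a 1-Lipschitz function of $u$ and also of a standard normal vector. The law of $O_u$ has density proportional to $z\mapsto\exp(z^TLu)$ with respect to a fixed measure, where $L$ is $A$ or $A^T$.

Let $f$ take values in $[0,1]$, put $\bar f(u)=\E f(O_u)$, and let $e$ be a unit vector. Let $N\sim\mathrm N(0,1)$ be independent of $O_u$, and put $B=\{\Phi(N)\le f(O_u)\}$, so that $\Prob(B)=\bar f(u)$. Differentiating the density gives
\[
\partial_e\bar f(u)=\cov(1_B,\,O_u^TLe).
\]
By \eqref{eq:cov}, $\Phi^{-1}\bar f$ is 1-Lipschitz, unless $\bar f$ is identically 0 or 1.

Suppose in addition that $\Phi^{-1}f$ is $a$-Lipschitz. Differentiating through $O_u$ instead gives
\[
\partial_e\bar f(u)\le a\,\E\,\phi\{\Phi^{-1}f(O_u)\}=\cov(1_B,-aN).
\]
Average the last two displays with weights $a^2/(1+a^2)$ and $1/(1+a^2)$. The variable $(a^2O_u^TLe-aN)/(1+a^2)$ is a Lipschitz function of a standard normal vector, with constant $(1+a^{-2})^{-1/2}$. By \eqref{eq:cov}, $\Phi^{-1}\bar f$ has this Lipschitz constant too.

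Start from $f=1_E$. The first half-step gives $a^{-2}=1$, and each later one adds 1 to $a^{-2}$. So $\Phi^{-1}K^m(\cdot,E)$ is $(2m)^{-1/2}$-Lipschitz, apart from the trivial cases in which $K^m(\cdot,E)$ is identically 0 or 1. The total variation bound follows from $\phi\le(2\pi)^{-1/2}$. \qed

\subsection{Lemma~\ref{lem:gap}}
\label{app:gap}

The operator $K$ is self-adjoint and positive. Its norm $\rho$ on mean-zero functions is the squared maximal correlation between $x$ and $Z$ in stationarity (Liu, Wong and Kong, 1994).

We check that $\rho=\rho_*$; compare Roberts and Rosenthal (1997). The transition density is bounded, so reversibility shows that each $K(x,\cdot)$ has a density in $L^2(\Pi)$. Hence $\rho_*\le\rho$. Conversely, let $r>\rho_*$ and put $h(x)=\sup_mr^{-m}\tv{K^m(x,\cdot)-\Pi}$. If $f$ is bounded, has mean zero, and vanishes where $h$ is large, then $\langle f,K^mf\rangle=O(r^m)$. Such $f$ are dense among mean-zero functions, so the spectral theorem gives $\rho\le r$.

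\medskip\noindent\emph{Part (a).} Given $Z$, the state $x$ is normal with identity covariance. The Gaussian Poincar\'e inequality gives
\[
\gamma\,\var_\Pi f\le\langle f,(I-K)f\rangle=\E\,\var\{f(x)\mid Z\}\le\E\norm{\nabla f}^2 .
\]
So $C_P\le1/\gamma$. Next, let $f$ be a function of $Z$, and put $\bar f(x)=\E\{f(Z)\mid x\}$. Then $\nabla\bar f=\cov(f,A^TZ\mid x)$. Since $\var(A^TZ\mid x)\le I$,
\begin{equation}\label{eq:reverse}
\norm{\nabla\bar f(x)}^2\le\var\{f(Z)\mid x\}.
\end{equation}
Therefore $\var\bar f\le C_P(\var f-\var\bar f)$, which gives $\rho\le C_P/(1+C_P)$. Finally, $C_P<\infty$ by Lemma~\ref{lem:bobkov}.

\medskip\noindent\emph{Part (b).} Let $w$ be a bounded vector field with bounded first and second derivatives. With expectations taken under $\Pi$, define
\[
\mathcal Q(w)=\E\norm{\nabla w}_F^2+\E\,w^T\nabla^2U\,w .
\]
This is the quadratic form used by Helffer and Sj\"ostrand (1994). We claim that
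\begin{equation}\label{eq:Q}
\mathcal Q(w)\ge(\gamma/2)\,\E\norm w^2 .
\end{equation}
Put $\delta w=w^T\nabla U-\mathrm{div}\,w$. Integration by parts gives
\[
\E(\delta w)^2=\E\,\tr\{(\nabla w)^2\}+\E\,w^T\nabla^2U\,w\le\mathcal Q(w),\qquad \E\{(x-\E x)\,\delta w\}=\E w .
\]
By (a), $\var(x)\le\gamma^{-1}I$, so the Cauchy--Schwarz inequality gives $\gamma\norm{\E w}^2\le\mathcal Q(w)$. By (a) again, $\gamma\,\E\norm{w-\E w}^2\le\mathcal Q(w)$. Adding these proves \eqref{eq:Q}.

Now run the chain $x_0,Z_1,x_1,Z_2,\dots$ in stationarity. Let $J_j$ be the Jacobian of $F_j$ at $x_{j-1}$, which is a function of $(x_{j-1},Z_j)$. Put $P_j=J_j\cdots J_1$ and
\[
\Gamma_j(x)=\E(P_jP_j^T\mid x_j=x),\qquad \Xi_j(z)=\E(P_jP_j^T\mid Z_j=z),
\]
with $\Gamma_0=I$. These matrices lie between $0$ and $I$. By the Markov property,
\[
\Gamma_j(x)=\E\{\Xi_j(Z)\mid x\},\qquad \Xi_{j+1}(Z_{j+1})=\E\{J_{j+1}\Gamma_j(x_j)J_{j+1}\mid Z_{j+1}\}.
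\]
The first identity shows that $\Gamma_j$ is smooth. Its first two derivatives are bounded, because the central moments of $Z$ given $x$ are bounded in $x$. Define
\[
a_j=\E\norm{\Gamma_j}_F^2,\qquad g_j=\E\norm{\nabla\Gamma_j}_F^2,\qquad h_j=\E\,\tr(\Gamma_j\,\nabla^2U\,\Gamma_j).
\]
Applying \eqref{eq:reverse} to each entry gives $a_{j+1}+g_{j+1}\le\E\norm{\Xi_{j+1}}_F^2$. By Jensen's inequality, $0\le J_{j+1}\le I$ and Lemma~\ref{lem:basic},
\[
\E\norm{\Xi_{j+1}}_F^2\le\E\norm{J_{j+1}\Gamma_j}_F^2\le\E\,\tr(\Gamma_jJ_{j+1}\Gamma_j)=a_j-h_j .
\]
Applying \eqref{eq:Q} to the columns of $\Gamma_j$ gives $g_j+h_j\ge\gamma a_j/2$. It follows that $(1+\gamma/2)(g_j+h_j)\ge(\gamma/2)(a_j+g_j)$, and so
\[
a_{j+1}+g_{j+1}\le(a_j+g_j)-(g_j+h_j)\le\frac{a_j+g_j}{1+\gamma/2}.
\]
Since $a_0+g_0=p$, we obtain
\[
\E\norm{P_m}_F^2=\E\,\tr\,\Gamma_m\le\sqrt{pa_m}\le p(1+\gamma/2)^{-m/2}\le p\,e^{-\gamma m/6}.
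\]
Fix the maps, apply the Poincar\'e inequality to each coordinate of $F_{1:m}$, and then average over the maps. For $y\sim\Pi$, this gives
\[
\E\Big\|F_{1:m}(y)-\int F_{1:m}\,\df\Pi\Big\|^2\le p\gamma^{-1}e^{-\gamma m/6}.
\]
The same bound holds for $y'$, and the triangle inequality proves (b).

\medskip\noindent\emph{Part (c).} Let $U(x)\le\min U+a$, $t=1/\{2(p+a)\}$ and $y\sim\Pi$. Put $y'=(1-t)y+tx$. By convexity, $U(y')\le U(y)+ta$. So the law of $y'$ has density at most $e^{ta}(1-t)^{-p}\le4$ with respect to $\Pi$. For a unit vector $e$,
\[
t\,|e^T(x-\E y)|=|\E\,e^T(y'-\E y)|\le2\{\var(e^Ty)\}^{1/2}\le2/\sqrt\gamma .
\]
Hence $\norm{x-\E y}\le4(p+a)/\sqrt\gamma$. \qed

\subsection{Theorem~\ref{thm:three}}
\label{app:three}

\emph{The envelope.} Define
\[
\ell=2p+6,\qquad a=\sqrt{2\log(2n)},\qquad B=2\sqrt\ell,\qquad \tau=4n\ell(B+3a).
\]
Then $\Phi(a)^n\ge3/4$. Write $f=(\max f)\,e^{-L}$, so that $L$ is convex with minimum 0. Minimizing $-\log f$ to within 1 identifies a compact level set $\mathcal K=\{L\le\ell'\}$, with $\ell-1\le\ell'\le\ell$.

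For each $i$, compute an upper bound $h_i$ on $\max_{\mathcal K}t_i$ as follows. For a factor $\Phi$, require that either $h_i\le\tau$ or $h_i\le2\max_{\mathcal K}t_i$. For an indicator, require that $h_i\le2\max_{\mathcal K}t_i$, and then rescale $t_i$ so that $h_i=\tau$. Let $\mathcal I$ consist of all the indicators and all $i$ with $h_i>\tau$. For $i\in\mathcal I$, put $\sigma_i=\tau/h_i\le1$.

Obtain $\tilde f$ from $f$ by replacing $\psi_i(t_i)$ with $\Phi(\sigma_it_i+a)$ for each $i\in\mathcal I$, and write $\tilde f=(\max f)\,e^{-\tilde L}$. Considering $t\ge0$ and $t<0$ separately shows that $\Phi(a)\psi_i(t)\le\Phi(\sigma_it+a)$. Hence
\begin{equation}\label{eq:dom}
f\le\tfrac43\tilde f,\qquad \tilde L\le L+0.3 .
\end{equation}
The algorithm draws from the density proportional to $\tilde f$ by Theorem~\ref{thm:two}, and accepts with probability $3f/(4\tilde f)$. We must bound the acceptance rate and the cost of one draw.

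\medskip\noindent\emph{The size of $\mathcal K$.} For two points of $\mathcal K$, the average of their values of $L$ exceeds the value at their midpoint by at most $\ell$. The same is then true of each convex summand of $L$. We have $(-\log\Phi)''\ge2/\pi>1/2$ on $(-\infty,0]$; see the appendix of Qin and Hobert (2019). So the interval $t_i(\mathcal K)\cap(-\infty,0]$ has length at most $4\sqrt\ell$. Likewise, $Q^{1/2}\mathcal K$ has diameter at most $\sqrt{8\ell}$.

It follows that the argument of each factor $\Phi$ in $\tilde f$ varies by at most $2\tau$ over $\mathcal K$. Let $\tilde\Sigma$ be the matrix $\Sigma$ of the probit model defined by $\tilde f$. Then
\begin{equation}\label{eq:diam}
\mathrm{diam}(\tilde\Sigma^{1/2}\mathcal K)^2\le4n\tau^2+8\ell .
\end{equation}

\medskip\noindent\emph{Comparing $L$ and $\tilde L$.} For each $i\in\mathcal I$, take a maximizer of $t_i$ over $\mathcal K$, and let $\beta_0\in\mathcal K$ be the average of these points. If $\mathcal I$ is empty, let $\beta_0$ be any point of $\mathcal K$. Since $\tau\ge16n\sqrt\ell$,
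\[
t_i(\beta_0)\ge\frac{h_i}{2n}-4\sqrt\ell\ge\frac{h_i}{4n},\qquad i\in\mathcal I .
\]
Let $\mathcal P=\{\beta:\sigma_it_i(\beta)+a\ge-B\text{ for all }i\in\mathcal I\}$, which contains $\beta_0$. Put $\delta=1/\ell$, and for any $\beta$ write $\beta'=(\beta+\delta\beta_0)/(1+\delta)$. For $\beta\in\mathcal P$ and $i\in\mathcal I$,
\[
t_i(\beta')\ge\frac{h_i}{1+\delta}\Big(\frac\delta{4n}-\frac{B+a}\tau\Big)=\frac{2ah_i}{(1+\delta)\tau}\ge a .
\]
So the factors in $\mathcal I$ contribute at most $0.3$ to $L(\beta')$.

Let $L_0$ be the convex function that remains when these factors are removed from $L$. Then $L_0\le L$ and $L_0\le\tilde L$. Since $\delta L_0(\beta_0)\le1$,
\[
0\le L(\beta')\le0.3+\frac{L_0(\beta)+1}{1+\delta},\qquad\beta\in\mathcal P .
\]
Consequently,
\begin{equation}\label{eq:compare}
L_0(\beta)\ge-1.4\quad\text{and}\quad L(\beta')\le\tilde L(\beta)+2,\qquad\beta\in\mathcal P .
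\end{equation}

Let $\tilde{\mathcal K}=\{\tilde L\le2p+1\}$. On the boundary of $\mathcal P$, \eqref{eq:compare} gives $\tilde L\ge-1.4+B^2/2>\ell+0.3$. On a segment from $\beta_0$ to a point of $\tilde{\mathcal K}$, convexity and \eqref{eq:dom} give $\tilde L\le\ell+0.3$. Such a segment therefore cannot leave $\mathcal P$, and so $\tilde{\mathcal K}\subset\mathcal P$. By \eqref{eq:compare}, the map $\beta\mapsto\beta'$ sends $\tilde{\mathcal K}$ into $\mathcal K$. In particular $\tilde{\mathcal K}$ is bounded. Since $\inf\tilde L\le0.3$, the function $\tilde f$ is integrable.

\medskip\noindent\emph{Conclusion.} Under the density proportional to $\tilde f$, convexity and integration by parts give $\E\tilde L\le\min\tilde L+p$. By Markov's inequality, $\tilde{\mathcal K}$ has probability at least $1/2$. Then \eqref{eq:compare} and a change of variables give
\[
\int\tilde f\le2\int_{\tilde{\mathcal K}}\tilde f\le2e^2(1+\delta)^p\int f\le25\int f .
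\]
So the acceptance rate is at least $0.03$.

By \eqref{eq:diam}, $\tilde\Sigma^{1/2}\tilde{\mathcal K}$ has diameter at most $\Delta=3\tau\sqrt n$. By Lemmas~\ref{lem:bobkov} and~\ref{lem:gap}(a), the A\&C chain for $\tilde f$ satisfies
\[
1/\gamma=O(\Delta^2)=O\{n^3p^2(p+\log 2n)\}.
\]
One more convex program finds a point $\hat x$ that minimizes $\tilde L$ to within $1/2$. The level set one unit above this point lies in $\tilde{\mathcal K}$. As in the proof of Corollary~\ref{cor:two}, \eqref{eq:R} holds with $R=2\Delta$. Theorem~\ref{thm:two} now gives the stated bound. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt \parsep=1pt}
\item Albert, J. H. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data. \emph{J. Amer. Statist. Assoc.} 88.
\item Ascolani, F. and Zanella, G. (2025). Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343.
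\item Asmussen, S., Glynn, P. W. and Thorisson, H. (1992). Stationarity detection in the initial transient problem. \emph{ACM Trans. Model. Comput. Simul.} 2.
\item Bakry, D. and Ledoux, M. (1996). L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.} 123.
\item Biswas, N., Jacob, P. E. and Vanetti, P. (2019). Estimating convergence of Markov chains with $L$-lag couplings. arXiv:1905.09971.
\item Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Ann. Probab.} 27.
\item Borell, C. (1974). Convex measures on locally convex spaces. \emph{Ark. Mat.} 12.
\item Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30.
\item Botev, Z. I. (2017). The normal law under linear restrictions: simulation and estimation via minimax tilting. \emph{J. R. Stat. Soc. B} 79.
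\item Ceriani, P. M., Pandolfi, A. and Zanella, G. (2024). Linear-cost unbiased posterior estimates for crossed effects and matrix factorization models via couplings. arXiv:2410.08939.
\item Durante, D. (2019). Conjugate Bayes for probit regression via unified skew-normal distributions. \emph{Biometrika} 106.
\item Fern\'andez, P. J., Ferrari, P. A. and Grynberg, S. (2007). Perfectly random sampling of truncated multinormal distributions. \emph{Adv. Appl. Probab.} 39.
\item Flegal, J. M. and Herbei, R. (2012). Exact sampling for intractable probability distributions via a Bernoulli factory. \emph{Electron. J. Stat.} 6.
\item G\"obel, A., Liu, J., Manurangsi, P. and Pappik, M. (2024). Perfect sampling from rapid mixing. arXiv preprint.
\item Gon\c{c}alves, F. B., {\L}atuszy\'nski, K. and Roberts, G. O. (2017). Barker's algorithm for Bayesian inference with intractable likelihoods. \emph{Braz. J. Probab. Stat.} 31.
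\item Helffer, B. and Sj\"ostrand, J. (1994). On the correlation for Kac-like models in the convex case. \emph{J. Stat. Phys.} 74.
\item Hobert, J. P. and Robert, C. P. (2004). A mixture representation of $\pi$ with applications in Markov chain Monte Carlo and perfect sampling. \emph{Ann. Appl. Probab.} 14.
\item Huber, M. (2016). Nearly optimal Bernoulli factories for linear functions. \emph{Combin. Probab. Comput.} 25.
\item Jerrum, M. R., Valiant, L. G. and Vazirani, V. V. (1986). Random generation of combinatorial structures from a uniform distribution. \emph{Theoret. Comput. Sci.} 43.
\item Kendall, W. S. (2004). Geometric ergodicity and perfect simulation. \emph{Electron. Commun. Probab.} 9.
\item Lee, A., Doucet, A. and {\L}atuszy\'nski, K. (2014). Perfect simulation using atomic regeneration with application to sequential Monte Carlo. arXiv:1407.5770.
\item Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.
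\item Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. \emph{Biometrika} 81.
\item Milman, E. (2009). On the role of convexity in isoperimetry, spectral gap and concentration. \emph{Invent. Math.} 177.
\item Murdoch, D. J. (2000). Exact sampling for Bayesian inference: unbounded state spaces. \emph{Fields Inst. Commun.} 26.
\item Murdoch, D. J. and Green, P. J. (1998). Exact sampling from a continuous state space. \emph{Scand. J. Statist.} 25.
\item Mykland, P., Tierney, L. and Yu, B. (1995). Regeneration in Markov chain samplers. \emph{J. Amer. Statist. Assoc.} 90.
\item Pedrotti, F. and Salez, J. (2025). A transport approach to the cutoff phenomenon. arXiv:2509.08560.
\item Propp, J. G. and Wilson, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. \emph{Random Structures Algorithms} 9.
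\item Qin, Q. and Hobert, J. P. (2019). Convergence complexity analysis of Albert and Chib's algorithm for Bayesian probit regression. \emph{Ann. Statist.} 47. arXiv:1712.08867.
\item Qin, Q. and Hobert, J. P. (2022). Wasserstein-based methods for convergence complexity analysis of MCMC with applications. \emph{Ann. Appl. Probab.} 32.
\item Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. \emph{Electron. Commun. Probab.} 2.
\item Roy, V. and Hobert, J. P. (2007). Convergence rates and asymptotic standard errors for Markov chain Monte Carlo algorithms for Bayesian probit regression. \emph{J. R. Stat. Soc. B} 69.
\item Wilson, D. B. (2000). Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP). \emph{Fields Inst. Commun.} 26.
\end{list}

\end{document}
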